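\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\HH}{\mathcal H_N}
\newcommand{\I}{\mathcal I}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\trN}{\mathrm{tr}_N}
\newcommand{\rkN}{\mathrm{rk}_N}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1:}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{remk}[prop]{Remark}
\newtheorem{coro}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}
\numberwithin{equation}{section}

\begin{document}

\title{The Speed of Concentration of the Spectral Measure for Infinitely Divisible Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We bound from above and from below the probability that the empirical spectral measure of an infinitely divisible Hermitian matrix deviates from its mean. No moment or independence assumption is made. Both bounds are governed by the same function of the Gaussian part and the L\'evy measure. For sequences of matrices whose mean spectral measures are tight, they give a necessary and sufficient condition for concentration and determine its exponential speed. For stable matrices, the condition is explicit in the singular values of the jumps.
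\end{abstract}

\section{Introduction and Statements of Results:}

The spectral measure of a large random matrix is usually close to its mean, but the speed of this concentration depends strongly on the model. Guionnet and Zeitouni \cite{GZ} obtained the speed $N^2$ for $N\times N$ Wigner matrices whose entries are bounded or satisfy a logarithmic Sobolev inequality (see also Meckes and Meckes \cite{MM}). Rank inequalities give the speed $N$, with no moment assumption, when the rows are suitably independent (Guntuboyina and Leeb \cite{GL}, Bordenave, Caputo and Chafa\"\i\ \cite{BCC}). For L\'evy matrices, $N$ is the true large deviation speed (Bordenave, Guionnet and Male \cite{BGM}). Intermediate speeds occur for stretched exponential entries (Bordenave and Caputo \cite{BC}, Augeri \cite{Au}).

Houdr\'e and Xu \cite{HX} considered matrices whose entries form an arbitrary infinitely divisible vector. Building on \cite{Ho}, they proved concentration inequalities for the spectral measure when this vector has an exponential moment, and when it is stable. Their bounds measure jumps in the Euclidean norm, which ignores the rank, and they are void for L\'evy matrices. Certain infinitely divisible ensembles with rank one jumps were treated by Benaych-Georges \cite{BG} and by Benaych-Georges and Cabanal-Duvillard \cite{BGCD}. Concentration may also fail: Biswas and Sen \cite{BS} showed that the spectral measure of a heavy tailed Toeplitz matrix has a random limit.

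These works give sufficient conditions or study particular models. Our purpose is to decide, for every infinitely divisible ensemble with tight mean spectral measures, whether the spectral measure concentrates and at what speed. The answer comes from a two-sided inequality valid in every dimension, whose upper half also strengthens the main theorem of \cite{HX}.

We first fix the notation. Let $\HH$ be the space of $N\times N$ Hermitian matrices, with the Hilbert--Schmidt norm $\|\cdot\|$, and let $\trN=N^{-1}\tr$. For $M\in\HH$, let $\hat\mu_M$ be its empirical spectral measure and $s_1(M)\ge\dots\ge s_N(M)$ its singular values. Projections are always orthogonal. The letters $c,C$ denote positive universal constants, which may change from line to line. We use the functions
$$\phi(x)=\frac{x^2}{1+x^2},\qquad \ell(x)=(1+x)\ln(1+x)-x,\qquad \psi(x)=e^x-1-x .$$

Throughout, $X$ is an infinitely divisible random element of $\HH$. Thus, for $T\in\HH$,
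\begin{align*}
\E e^{i\tr(TX)}=\exp\Big\{&i\tr(T\beta)-\frac12\sum_{k=1}^p\big(\tr(TA_k)\big)^2\\
&+\int\big(e^{i\tr(Tu)}-1-i\tr(Tu)\mathbf 1_{\|u\|\le1}\big)\nu(du)\Big\},
\end{align*}
where $\beta,A_1,\dots,A_p\in\HH$ and $\nu$ is a L\'evy measure on $\HH$. Any normalization is absorbed in $X$. Set
$$\bar\mu=\E\hat\mu_X,\qquad \varepsilon(L)=\int_\R\phi(x/L)\,\bar\mu(dx).$$

Let $\mathcal F$ be the set of nondecreasing $1$-Lipschitz functions $f:\R\to[0,1]$, and let
$$d(\mu,\mu')=\sup_{f\in\mathcal F}\Big|\int f\,d\mu-\int f\,d\mu'\Big| .$$
Two other classes of test functions appear in \cite{HX}. The first consists of the $1$-Lipschitz functions supported in a fixed compact set. If that set has diameter at most one, the corresponding supremum is at most $2d$, and other diameters follow by scaling. The second consists of the $1$-Lipschitz functions bounded by a fixed $b>0$, and defines a distance $d_W$. Freezing such a function outside $[-T,T]$ and writing it as a difference of monotone functions gives, for $T\ge1$,
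\begin{equation}\label{dW}
(b\wedge1)\,d(\mu,\mu')\le d_W(\mu,\mu')\le4(T+b)\,d(\mu,\mu')+4b\,\mu'(|x|>T-1).
\end{equation}

We measure the size of a matrix by
$$\Delta(M)=\trN(|M|\wedge1).$$
It is small when $M$ is the sum of a matrix of small relative rank and a matrix of small operator norm.

Call a function $h\ge0$ on $\HH$ \emph{admissible} if it is Borel, bounded, and vanishes outside a compact subset of $\HH\setminus\{0\}$. For such an $h$ and for $a\in\R^p$, let $A(a)=\sum_ka_kA_k$ and
$$Y_{a,h}=A(a)+\sum_{u\in\Pi_h}u,\qquad \cost(a,h)=\frac{|a|^2}2+\int\ell(h)\,d\nu ,$$
where $\Pi_h$ is a Poisson process with intensity $h\nu$. Adding an independent $Y_{a,h}$ to $X$ shifts its Gaussian part and raises the intensity of its jumps. The cost is the relative entropy of these two operations. The function governing concentration is the least cost of a perturbation of size $\delta$:
\begin{equation}\label{I}
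\I(\delta)=\inf\{\cost(a,h):\ \E\Delta(Y_{a,h})\ge\delta\},\qquad\inf\emptyset=+\infty .
\end{equation}
It does not depend on $\beta$. Here is our main result.

\begin{theo}\label{main}
Let $X$ be an infinitely divisible random element of $\HH$, and let $\delta>0$.
\begin{itemize}
\item[(i)] If $g:\HH\to\R$ satisfies $|g(M)-g(M')|\le\Delta(M-M')$ for all $M,M'$, then
$$\P\big(g(X)-\E g(X)>C\delta\big)\le e^{-\I(\delta)}.$$
This applies to $g(M)=\pm\trN f(M)$ for every $f\in\mathcal F$.
\item[(ii)] The spectral measure satisfies
$$\P\big(d(\hat\mu_X,\bar\mu)>C\delta\big)\le\exp\Big\{\frac1\delta-\I(\delta)\Big\}.$$
\item[(iii)] Conversely, for every $L\ge1$ such that $\varepsilon(L)\le c\delta$,
$$\P\big(d(\hat\mu_X,\bar\mu)>c\delta\big)\ge\exp\Big\{-\frac{CL^4}{\delta^5}\big(1+\I(\delta)\big)\Big\}.$$
\end{itemize}
\end{theo}

For a sequence $X_N\in\HH$, we index the quantities above by $N$. Tightness of $(\bar\mu_N)$ means that $\sup_N\varepsilon_N(L)\to0$ as $L\to\infty$. In that case $L$ in (iii) can be chosen independently of $N$.

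\begin{coro}\label{speed}
Let $X_N\in\HH$ be infinitely divisible, and assume that $(\bar\mu_N)$ is tight.
\begin{itemize}
\item[(i)] $d_W(\hat\mu_{X_N},\bar\mu_N)\to0$ in probability if and only if $\I_N(\delta)\to\infty$ for every $\delta>0$.
\item[(ii)] Let $v_N\to\infty$. Then
$$\limsup_{N\to\infty}\frac1{v_N}\ln\P\big(d_W(\hat\mu_{X_N},\bar\mu_N)>\delta\big)<0\quad\text{for every }\delta>0$$
if and only if $\liminf_N\I_N(\delta)/v_N>0$ for every $\delta>0$.
\end{itemize}
The same statements hold with $d$ in place of $d_W$.
\end{coro}

In particular, under tightness, concentration of the spectral measure at some speed forces concentration at that speed of every function $g$ as in Theorem \ref{main}(i).

\begin{remk}\label{compare}\rm
\begin{itemize}
\item[(i)] Suppose that $X$ has no Gaussian part. Subadditivity of $\Delta$ and Young's inequality (\ref{young}) give
$$\I(\delta)\ge\sup_{\lambda>0}\Big\{\lambda\delta-\int\psi(\lambda\Delta(u))\,\nu(du)\Big\}.$$
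In \cite{HX} the entries are $A_{ij}\omega_{ij}/\sqrt N$ with $|A_{ij}|\le a_0$, so a jump $y$ of the vector $\omega$ produces a matrix $u$ with $\Delta(u)\le\sqrt2a_0\|y\|/N$. Let $J(\delta)\le\I(\delta)$ be the supremum obtained by substituting this upper bound for $\Delta(u)$. For a compact set of diameter one, Theorem 1.2(i) of \cite{HX} gives the bound $(8/\delta)e^{-J(\delta^2/8)}$. Suppose that $\delta\le1$ and that this bound is less than one. Then $J(\delta^2/8)>1$, and convexity of $J$ yields
$$\frac1\delta-\I(\delta)\le\frac1\delta-\frac8\delta J(\delta^2/8)\le-\frac7\delta J(\delta^2/8).$$
So, up to a universal factor in the size of the deviation, Theorem \ref{main}(ii) contains that theorem. It also removes the prefactor and gains a factor $7/\delta$ in the exponent.

\item[(ii)] For the GUE with entries of variance $1/N$, one has $\I(\delta)=N^2\delta^2/2$ for $\delta\le1$. This gives the speed $N^2$ of \cite{GZ} and the rate $N^{-2/3}$ of \cite{MM}.

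\item[(iii)] Tightness cannot be dropped from Corollary \ref{speed}. Take $X_N=\mathrm{diag}(k/\sqrt N)_{k\le N}+\gamma\,\Id$ with $\gamma$ standard normal. Then $\I_N(\delta)=\delta^2/2$ for $\delta\le1$, and yet $d_W(\hat\mu_{X_N},\bar\mu_N)\to0$.

\item[(iv)] The exponents in Theorem \ref{main}(ii) and (iii) differ by a rescaling of $\delta$ and by terms depending on $\delta$ and $L$. They identify the speed, but they do not give a large deviation principle such as those of \cite{BC,BGM}.
\end{itemize}
\end{remk}

The expectation in (\ref{I}) can be eliminated. It is convenient to pass to the inverse function
$$\omega(s)=\sup\{\E\Delta(Y_{a,h}):\ \cost(a,h)\le s\},\qquad s>0 .$$
Note that $s<\I(\delta)$ implies $\omega(s)\le\delta$, and that $\omega(s)<\delta$ implies $\I(\delta)\ge s$. Let $\chi(x)=(-1)\vee x\wedge1$. Given a projection $P$ and $\rho>0$, write $\bar u=\chi(\rho PuP)$ and
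\begin{align*}
H_{P,\rho}(a,h)&=\rho PA(a)P+\int\bar u\,h\,d\nu,\\
\theta_{P,\rho}(a,h)&=\trN(\Id-P)+\int\trN(\bar u^2)\,h\,d\nu+\trN\phi\big(H_{P,\rho}(a,h)\big).
\end{align*}
The three terms of $\theta$ account for a discarded subspace, the squares of the added jumps, and their drift.

\begin{prop}\label{formula}
For every infinitely divisible $X$ and every $s>0$,
$$c\,\omega(s)\le\inf_{(P_j)}\ \sup_{\cost(a,h)\le s}\ \sum_{j\ge0}2^{-j}\theta_{P_j,2^j}(a,h)\le C\,\omega(s),$$
where the infimum is over all sequences of projections.
\end{prop}

We turn to stable matrices. Recall that $X$ is $\alpha$-stable, $0<\alpha<2$, if it has no Gaussian part and
$$\nu(B)=\int\sigma(d\xi)\int_0^\infty\mathbf 1_B(r\xi)\frac{dr}{r^{1+\alpha}}$$
for a finite measure $\sigma$ on the unit sphere of $\HH$. For a projection $P$ and $\lambda>0$, let
\begin{align*}
m_k(P)&=\frac1\alpha\int s_k(P\xi P)^\alpha\,\sigma(d\xi),\\
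\Lambda_P(\lambda)&=\sum_{k=1}^N\Big(\psi\Big(\frac{\lambda k}N\Big)-\psi\Big(\frac{\lambda(k-1)}N\Big)\Big)m_k(P).
\end{align*}

\begin{theo}\label{stable}
Fix $0<\alpha<2$.
\begin{itemize}
\item[(i)] If $X$ is $\alpha$-stable, then for every $s>0$,
$$\frac{2-\alpha}4\,\omega(s)\le\inf_{P,\ \lambda>0}\Big\{\trN(\Id-P)+\frac{s+\Lambda_P(\lambda)}\lambda\Big\}\le C\,\omega(s).$$
\item[(ii)] Let $X_N\in\HH$ be $\alpha$-stable, with $(\bar\mu_N)$ tight. Then $d_W(\hat\mu_{X_N},\bar\mu_N)\to0$ in probability if and only if
$$\int s_{\lceil\eta N\rceil}(\xi)^\alpha\,\sigma_N(d\xi)\longrightarrow0\qquad\text{for every }\eta\in(0,1).$$
\end{itemize}
\end{theo}

Thus, for tight stable ensembles, the only obstruction to concentration is a single jump with a positive proportion of large singular values.

\begin{remk}\rm
\begin{itemize}
\item[(i)] Take iid real $\alpha$-stable entries on and above the diagonal, multiplied by $N^{-1/\alpha}$. Then $m_1(\Id)$ and $m_2(\Id)$ are $O(N)$, and the other $m_k(\Id)$ vanish. The choice $P=\Id$, $\lambda=\sqrt{sN}$ shows that $\I(\delta)$ is at least of order $N\delta^2$, in agreement with \cite{BCC}. The bound of Theorem 1.11 in \cite{HX} is here at least of order $N^{1-\alpha/2}$, and hence trivial.
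\item[(ii)] Take the Toeplitz matrix $(N^{-1/\alpha}y_{|k-l|})_{k,l}$, with $y_j$ iid symmetric $\alpha$-stable. Its normalized second moment is bounded in probability, so $(\bar\mu_N)$ is tight. For $N/2\le j\le3N/4$, the pattern of $y_j$ has at least $N/2$ singular values equal to one. The condition therefore fails at $\eta=1/2$, in agreement with \cite{BS}.
\end{itemize}
\end{remk}

For jumps of low rank, stable or not, the lower bound on $\I$ needs no information on the mass of $\nu$.

\begin{coro}\label{rank}
Assume that $X$ has no Gaussian part and that $\nu$ is carried by matrices of rank at most $r$. If $L\ge1$ and $\varepsilon(L)\le c\delta$, then
$$\I(\delta)\ge\frac{\delta N}{2rL^2}.$$
In particular, a sequence of such matrices with $(\bar\mu_N)$ tight and $r_N=o(N)$ concentrates at speed at least $N/r_N$, in the sense of Corollary \ref{speed}(ii).
\end{coro}

\begin{remk}\rm
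If ${\bf Y}$ is a rectangular matrix whose entries form an infinitely divisible vector, the results above apply to $\left(\begin{smallmatrix}0&{\bf Y}^*\\{\bf Y}&0\end{smallmatrix}\right)$. As in \cite{GZ,HX}, they then cover the square roots of the eigenvalues of the Wishart matrix ${\bf Y}^*{\bf Y}$.
\end{remk}

The proof of the upper bound starts from the stochastic control representation of the Laplace transform, due in this setting to Budhiraja, Dupuis and Maroulas \cite{BDM}. Such representations were used for transport inequalities by Lehec \cite{Le}; see also \cite{MSWW} for transport on Poisson space. The control is adapted and may remove jumps, whereas (\ref{I}) only allows independent additions. We compare the two by means of projections that serve simultaneously for all perturbations of a given cost. These projections come from a fixed point equation modeled on operator scaling \cite{Gu} and on the matrix Dyson equation \cite{HRS}. They play the role of the change of density in the noncommutative Khintchine inequalities of Pisier and Ricard \cite{PR}.

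\section{Proofs:}

We begin with some elementary facts. Write $q(M)=\trN\phi(M)$ and $\rkN(M)=N^{-1}\mathrm{rank}(M)$. Recall that $s_{k+l-1}(M+M')\le s_k(M)+s_l(M')$, and note that $\phi(x+y)\le2\phi(x)+2\phi(y)$ for $x,y\ge0$. It follows that
\begin{equation}\label{q1}
q(M+M')\le4q(M)+4q(M'),\qquad q(M+M')\le q(M)+\rkN(M').
\end{equation}
Moreover, whenever $\|T\|_{op}\le1\le\rho$,
\begin{equation}\label{q2}
q(TMT^*)\le q(M)\le q(\rho M)\le\rho^2q(M).
\end{equation}
We have $\chi^2/2\le\phi\le\chi^2$. Summing geometric series for each eigenvalue gives
\begin{equation}\label{dyadic}
\frac14\Delta(M)\le\sum_{j\ge0}2^{-j}q(2^jM)\le4\Delta(M).
\end{equation}

Next, if $f\in\mathcal F$ or $f(x)=|x|\wedge1$, then
\begin{equation}\label{lip}
|\trN f(M+u)-\trN f(M)|\le\Delta(u).
\end{equation}
By the spectral decomposition of $u$, it is enough to check this when $u$ has rank one. By interlacing, the eigenvalue counting functions of $M$ and $M+u$ then differ by $\pm\mathbf 1_S$, where $S$ has Lebesgue measure $s_1(u)$. Since $|\int_Sf'|\le s_1(u)\wedge1$, (\ref{lip}) follows. In particular $\Delta$ is subadditive. Also $\Delta\le\rkN$.

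Finally, we use Young's inequality
\begin{equation}\label{young}
xy\le\ell(x)+\psi(y),\qquad x,y\ge0,
\end{equation}
in which equality holds for $x=e^y-1$.

The first lemma says that a symmetric jump increases $q$ unless it overlaps the directions in which the matrix is already large.

\begin{lem}\label{interact}
For all $M,u\in\HH$,
$$q(M+u)+q(M-u)-2q(M)\ge2q(u)-40\,\trN\big(\phi(M)\phi(u)\big).$$
\end{lem}

\pf{Proof} Let $S=iM(\Id+iM)^{-1}$ and $T=iu(\Id+iu)^{-1}$. These matrices are normal, with $\mathrm{Re}\,S=S^*S=\phi(M)$ and $\mathrm{Re}\,T=T^*T=\phi(u)$. The matrices $\Id-S$ and $\Id-T$ are contractions. Put $Z=ST$ and
$$w=\|Z\|^2=\tr\big(\phi(M)\phi(u)\big).$$
Since $(\Id-S)(\Id+iM+iu)(\Id-T)=\Id-Z$, we have
$$R:=(\Id+iM+iu)^{-1}=(\Id-T)(\Id-Z)^{-1}(\Id-S).$$

Use the singular value decomposition to write $Z=Z_1+Z_2$, where $Z_2$ carries the singular values greater than $1/2$. Then $Z_2$ has rank at most $4\|Z_2\|^2$ and trace norm at most $2\|Z_2\|^2$. Let $R_1=(\Id-T)(\Id-Z_1)^{-1}(\Id-S)$. The difference $R-R_1$ has rank at most that of $Z_2$ and operator norm at most $3$. Moreover,
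$$(\Id-Z_1)^{-1}=\Id+Z-Z_2+Z_1^2(\Id-Z_1)^{-1}.$$
Therefore
$$\big|\tr R-\tr\big((\Id-T)(\Id+Z)(\Id-S)\big)\big|\le14\|Z_2\|^2+2\|Z_1\|^2\le14w .$$
The second trace equals
$$N-\tr S-\tr T+2\tr(ST)-\tr(S^2T)-\tr(ST^2)+\tr(Z^2).$$
Since $|\tr Z^2|\le w$ and $\mathrm{Re}\,\tr R=N-\tr\phi(M+u)$, we obtain
$$\tr\phi(M+u)-\tr\phi(M)-\tr\phi(u)\ge-\mathrm{Re}\,\tr\big(2ST-S^2T-ST^2\big)-15w .$$

Changing $u$ into $-u$ changes $T$ into $T^*$ and preserves $w$. Averaging the two inequalities replaces $T$ by $\phi(u)$ and $T^2$ by $\mathrm{Re}\,T^2$. Now $\pm\mathrm{Re}\,S^2\le\phi(M)$ and $\pm\mathrm{Re}\,T^2\le\phi(u)$, so the averaged right hand side is at least $-19w$. \eop

Below, $\tilde Y_h$ is the difference of two independent copies of $Y_{0,h}$, and $K_n=\{u:1/n\le\|u\|\le n\}$.

\begin{lem}\label{proj}
Let $\nu$ be a L\'evy measure on $\HH$. Let $\mathcal B$ be a convex set of admissible functions containing $0$, such that $\sup_{h\in\mathcal B}\int_{K_n}h\,d\nu<\infty$ for every $n$. Let $w_j\ge0$ be summable, let $\rho_j>0$, $j\ge0$, and set
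$$\Gamma=\sup_{h\in\mathcal B}\sum_jw_j\,\E q(\rho_j\tilde Y_h).$$
Then there are projections $P_j$ such that, for all $h\in\mathcal B$,
$$\sum_jw_j\Big\{\trN(\Id-P_j)+\int q(\rho_jP_juP_j)\,h\,d\nu\Big\}\le126\,\Gamma .$$
\end{lem}

\pf{Proof} Fix $n$, and let $\mathcal B_n$ consist of the $h\in\mathcal B$ which vanish outside $K_n$. Let $\mathcal D$ be the compact convex set of tuples $D=(D_0,\dots,D_n)$ with $0\le D_j\le\Id$. Put
$$u_j^D=\rho_jD_j^{1/2}uD_j^{1/2},\qquad\Phi(D,h)=\sum_{j\le n}w_j\int q(u_j^D)\,h\,d\nu .$$
The functions $\Phi(\cdot,h)$, $h\in\mathcal B_n$, are uniformly bounded and equicontinuous, so their supremum $\Phi^*$ is continuous. Cover $\mathcal D$ by finitely many open sets $\{\Phi(\cdot,h_i)>\Phi^*-1/n\}$ with $h_i\in\mathcal B_n$. Take a subordinate partition of unity $(\pi_i)$, and let $h_D=\sum_i\pi_i(D)h_i\in\mathcal B_n$. By linearity in $h$,
\begin{equation}\label{select}
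\Phi(D,h_D)\ge\Phi^*(D)-1/n .
\end{equation}

The map with components
$$D\longmapsto\Big(\Id+\rho_j^2\int uD_j^{1/2}\big(\Id+(u_j^D)^2\big)^{-1}D_j^{1/2}u\ h_D(u)\,\nu(du)\Big)^{-1}$$
is continuous from $\mathcal D$ to itself. By Brouwer's theorem it has a fixed point $D$, whose components are invertible. Inverting the fixed point equation and multiplying on both sides by $D_j^{1/2}$ gives
\begin{equation}\label{fixed}
\int\phi(u_j^D)\,h_D\,d\nu=\Id-D_j,\qquad j\le n .
\end{equation}

Fix $j$. Let $(Z_t)$ be the compound Poisson process started at $0$ which makes each of the jumps $\pm u_j^D$ at rate $h_D(u)\nu(du)$, and let $y(t)=\E q(Z_t)$. By Lemma \ref{interact} and (\ref{fixed}),
\begin{align*}
y'(t)&\ge2\trN(\Id-D_j)-40\,\E\,\trN\big(\phi(Z_t)(\Id-D_j)\big)\\
&\ge2\trN(\Id-D_j)-40\,y(t).
\end{align*}
Hence $y(1)\ge\trN(\Id-D_j)/21$. On the other hand, $Z_1$ has the law of $\rho_jD_j^{1/2}\tilde Y_{h_D}D_j^{1/2}$, so $y(1)\le\E q(\rho_j\tilde Y_{h_D})$ by (\ref{q2}). Taking traces in (\ref{fixed}), we find
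\begin{equation}\label{21}
\Phi(D,h_D)=\sum_{j\le n}w_j\trN(\Id-D_j)\le21\,\Gamma .
\end{equation}

Let $P_j=\mathbf 1_{[1/2,1]}(D_j)$. Then $\Id-P_j\le2(\Id-D_j)$. Since $\|P_jD_j^{-1/2}\|_{op}\le\sqrt2$, (\ref{q2}) gives $q(\rho_jP_juP_j)\le4q(u_j^D)$. By (\ref{select}) and (\ref{21}), the required sum, restricted to $j\le n$, is at most $126\,\Gamma+4/n$ for all $h\in\mathcal B_n$.

Finally, let $n\to\infty$ along a subsequence for which each $P_j$ converges. Every $h\in\mathcal B$ belongs to $\mathcal B_n$ for large $n$, and Fatou's lemma completes the proof. \eop

We record a special case. If $Z\in\HH$ is any infinitely divisible matrix, with L\'evy measure $\nu_Z$, there is a projection $P$ such that
\begin{equation}\label{single}
\trN(\Id-P)+\int q(PuP)\,\nu_Z(du)\le C\,\E q(Z).
\end{equation}
Indeed, apply Lemma \ref{proj} to $\nu_Z$, with one index and with $\mathcal B$ the set of admissible $h\le1$. For such an $h$, the difference of two independent copies of $Z$ has the law of $\tilde Y_h+W$, where $W$ is symmetric and independent of $\tilde Y_h$. By (\ref{q1}) and (\ref{q2}),
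$$\E q(\tilde Y_h)\le\E q\big((\tilde Y_h+W)+(\tilde Y_h-W)\big)\le8\,\E q(\tilde Y_h+W)\le64\,\E q(Z).$$
It remains to let $h=\mathbf 1_{K_n}$ and $n\to\infty$.

The next lemma treats independent and adapted perturbations together. On a filtered probability space, let $\mathcal N$ be a Poisson random measure on $[0,1]\times\HH\times[0,\infty)$ with intensity $dt\,\nu(du)\,dz$. Let $\kappa_t(u)\ge-1$ be predictable, bounded, and zero outside a fixed compact subset of $\HH\setminus\{0\}$. Let $a$ be a random vector in $\R^p$. Set
\begin{equation}\label{V}
V=A(a)+\int u\,\big(\mathbf 1_{z\le1+\kappa_t(u)}-\mathbf 1_{z\le1}\big)\,d\mathcal N,\qquad h^\pm(u)=\int_0^1\kappa_t^\pm(u)\,dt .
\end{equation}
When $a$ is deterministic and $\kappa_t=h$ is admissible, $V$ has the law of $Y_{a,h}$.

\begin{lem}\label{comp}
For every projection $P$ and every $\rho>0$,
$$\rho V=H_{P,\rho}(a,h^+)-H_{P,\rho}(0,h^-)+W+R,$$
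where
\begin{align*}
\E\,\trN W^2&=\E\int\trN(\bar u^2)(h^++h^-)\,d\nu,\\
\E\,\rkN(R)&\le2\trN(\Id-P)+\E\,\trN W^2 .
\end{align*}
Consequently,
\begin{align}
\E q(W+R)&\le2\trN(\Id-P)+2\,\E\,\trN W^2,\label{WR}\\
\E q(\rho V)&\le16\,\E\big[\theta_{P,\rho}(a,h^+)+\theta_{P,\rho}(0,h^-)\big].\label{qV}
\end{align}
\end{lem}

\pf{Proof} Let $e=\mathbf 1_{z\le1+\kappa_t(u)}-\mathbf 1_{z\le1}$. Then $\int e\,dz=\kappa_t(u)$ and $\int e^2\,dz=\int|e|\,dz=|\kappa_t(u)|$. Take
\begin{align*}
W&=\int\bar u\,e\,\big(d\mathcal N-dt\,\nu(du)\,dz\big),\\
R&=\rho(V-PVP)+\int(\rho PuP-\bar u)\,e\,d\mathcal N .
\end{align*}
The decomposition follows from the definitions, and the formula for $\E\,\trN W^2$ is the It\^o isometry. The rank bound holds because $\rkN(V-PVP)\le2\trN(\Id-P)$ and $\rkN(\rho PuP-\bar u)\le\trN(\bar u^2)$. The last two inequalities follow from (\ref{q1}) and $\phi(x)\le x^2$. \eop

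\pf{Proof of Proposition \ref{formula}} For any projections $P_j$, (\ref{dyadic}) and (\ref{qV}) give
$$\E\Delta(Y_{a,h})\le C\sum_j2^{-j}\theta_{P_j,2^j}(a,h).$$
This proves the left inequality.

For the right one we prove more: there are projections $P_j$, depending on $s$, such that for \emph{all} $a$ and all admissible $h$,
\begin{equation}\label{key}
\sum_j2^{-j}\theta_{P_j,2^j}(a,h)\le C\,\omega(s)\Big(1+\frac{\cost(a,h)}s\Big).
\end{equation}
Apply Lemma \ref{proj} with $w_j=2^{-j}$, $\rho_j=2^j$ and $\mathcal B=\{h:\cost(0,h)\le s\}$. Its hypothesis holds since $h\le\ell(h)+1$. By (\ref{dyadic}) and subadditivity of $\Delta$, we have $\Gamma\le8\omega(s)$.

Now fix $(a,h)$, and let $m=\max\{1,\lceil\cost(a,h)/s\rceil\}$, so that $m\le1+\cost(a,h)/s$. By convexity, $\cost(a/m,h/m)\le s$. Applying the conclusion of Lemma \ref{proj} to $h/m$, and using $\chi^2\le2\phi$, we get
\begin{equation}\label{two}
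\sum_j2^{-j}\Big\{\trN(\Id-P_j)+\int\trN\big(\chi(2^jP_juP_j)^2\big)h\,d\nu\Big\}\le Cm\,\omega(s).
\end{equation}
Also, $Y_{a,h}$ is a sum of $m$ copies of $Y_{a/m,h/m}$, so $\E\Delta(Y_{a,h})\le m\,\omega(s)$. With $H_j=H_{P_j,2^j}(a,h)$, (\ref{q1}) gives
$$q(H_j)\le4\,\E q(2^jY_{a,h})+4\,\E q(2^jY_{a,h}-H_j).$$
Multiply by $2^{-j}$ and sum. The first terms contribute at most $16m\,\omega(s)$ by (\ref{dyadic}). The second terms contribute at most $Cm\,\omega(s)$ by (\ref{WR}) and (\ref{two}). Together with (\ref{two}), this is (\ref{key}). \eop

\pf{Proof of Theorem \ref{main}} For part (i), we show that there is a universal $C_0$ such that, if $\omega(s)\le\delta$ and $\lambda=s/(C_0\delta)$, then
\begin{equation}\label{laplace}
\ln\E e^{\lambda(g(X)-\E g(X))}\le s .
\end{equation}
Markov's inequality then gives $\P(g(X)-\E g(X)>2C_0\delta)\le e^{-s}$, and we let $s$ increase to $\I(\delta)$. If $\I(\delta)=0$, there is nothing to prove. The last assertion of (i) is (\ref{lip}).

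The function $g$ is bounded and is Lipschitz for $\|\cdot\|$. Convolution with a probability density preserves the hypothesis on $g$, so we may assume that $g$ is smooth with bounded derivatives. Restricting $\nu$ to $K_n$ does not increase $\omega$, and the resulting matrices converge in law to $X$. So we may also assume that $\nu$ is carried by some $K_n$. We can then write $X=X_1$, where
$$X_t=\beta'+A(B_t)+\int_{[0,t]\times\HH\times[0,\infty)}u\,\mathbf 1_{z\le1}\,d\mathcal N ,$$
$\beta'\in\HH$, and $B$ is a standard Brownian motion in $\R^p$ independent of $\mathcal N$.

We recall the optimal control in the representation of \cite{BDM}. Let $U(t,M)=\ln\E e^{\lambda g(M+X_1-X_t)}$, and let $\partial_k$ be the derivative in the direction $A_k$. The function $U$ is bounded and of class $C^{1,2}$, with bounded derivatives. The backward equation for $e^U$ reads
$$\partial_tU+\frac12\sum_k\big(\partial_k^2U+(\partial_kU)^2\big)+\int\big(e^{U(t,M+u)-U(t,M)}-1\big)\nu(du)=0 .$$
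Let $Z$ solve
$$Z_t=\beta'+A\Big(B_t+\int_0^ta_r\,dr\Big)+\int_{[0,t]\times\HH\times[0,\infty)}u\,\mathbf 1_{z\le1+\kappa_r(u)}\,d\mathcal N ,$$
where
$$a_t=\big(\partial_kU(t,Z_t)\big)_{k\le p},\qquad\kappa_t(u)=\big(e^{U(t,Z_{t-}+u)-U(t,Z_{t-})}-1\big)\mathbf 1_{K_n}(u).$$
The drift is Lipschitz and the jump rate is bounded, so the solution is constructed from one jump to the next. By It\^o's formula and the backward equation, the drift of $U(t,Z_t)$ is $\frac12|a_t|^2+\int\ell(\kappa_t)\,d\nu$. Hence
\begin{equation}\label{control}
\ln\E e^{\lambda g(X)}=\lambda\,\E g(Z_1)-\E\mathcal C,\qquad\mathcal C=\int_0^1\Big(\frac{|a_t|^2}2+\int\ell(\kappa_t)\,d\nu\Big)dt .
\end{equation}

The difference $V=Z_1-X$ has the form (\ref{V}), with $a=\int_0^1a_t\,dt$. For $x\ge-1$ we have $\ell(x^+)+\ell(x^-)=\ell(|x|)\le\ell(x)$. Jensen's inequality therefore gives, pathwise,
$$\cost(a,h^+)+\cost(0,h^-)\le\mathcal C .$$
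The projections in (\ref{key}) do not depend on the perturbation. So (\ref{key}) applies pathwise to the random pairs $(a,h^+)$ and $(0,h^-)$. By (\ref{dyadic}) and (\ref{qV}),
$$\E\Delta(V)\le64\,\E\sum_j2^{-j}\big[\theta_{P_j,2^j}(a,h^+)+\theta_{P_j,2^j}(0,h^-)\big]\le C_0\delta\Big(1+\frac{\E\mathcal C}s\Big).$$
By (\ref{control}), the left hand side of (\ref{laplace}) is at most $\lambda\,\E\Delta(V)-\E\mathcal C\le s$. This proves (i).

For part (ii), we use the classical bracketing of monotone functions (see \cite{VW}). Since $d\le1$, we may assume that $\delta\le1/2$. Let $n=\lfloor1/(2\delta)\rfloor$, and choose quantiles $-\infty=x_0<x_1\le\dots\le x_{n-1}<x_n=+\infty$ of $\bar\mu$ such that every open interval $(x_i,x_{i+1})$ has mass at most $1/n$. Divide $\mathcal F$ into classes according to the nondecreasing sequence $k_i=\lfloor nf(x_i)\rfloor$, $0<i<n$. There are at most $\binom{2n-1}{n-1}\le4^n/2$ classes.

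The pointwise supremum $f^+$ and infimum $f^-$ of a class belong to $\mathcal F$. Put $k_0=0$ and $k_n=n$. The difference $f^+-f^-$ is at most $1/n$ at each finite $x_i$, and at most $(k_{i+1}-k_i+1)/n$ on $(x_i,x_{i+1})$. Hence $\int(f^+-f^-)\,d\bar\mu\le2/n\le8\delta$, and
$$d(\hat\mu_X,\bar\mu)\le8\delta+\max_{\text{classes}}\max\Big\{\int f^+d(\hat\mu_X-\bar\mu),\ \int f^-d(\bar\mu-\hat\mu_X)\Big\}.$$
Now apply (i) to these functions, whose number is at most $4^n\le e^{1/\delta}$.

For part (iii), we may assume that $\I(\delta)<\infty$, so that $\delta\le1$. Choose $(a,h)$ with $\cost(a,h)\le1+\I(\delta)$ such that $Y=Y_{a,h}$ satisfies $\E\Delta(Y)\ge\delta$. Since $|x|\wedge1\le\delta/2+2\phi(2x/\delta)$, we have
\begin{equation}\label{start}
\E q(2Y/\delta)\ge\delta/4 .
\end{equation}
We amplify this perturbation until it is visible at scale $L$. Let
$$m=\lceil4L^2/\delta^2\rceil,\qquad\rho=\frac2{\delta\sqrt m}\le\frac1L,\qquad Y'=Y_{ma,mh},\qquad\eta=\E q(\rho Y').$$
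By (\ref{single}) applied to $\rho Y'$, there is a projection $P$ such that
$$\trN(\Id-P)+m\int\trN(\bar u^2)\,h\,d\nu\le C\eta .$$
Let $H=H_{P,\rho}(a,h)$. By (\ref{WR}) for the pair $(ma,mh)$, we have $\E q(\rho Y'-mH)\le C\eta$. Hence $q(\sqrt mH)\le q(mH)\le C\eta$. Lemma \ref{comp} for the pair $(a,h)$ gives $\rho Y=H+W+R$, with $m\,\E\,\trN W^2\le C\eta$ and $\E\,\rkN(R)\le C\eta$. As $2/\delta=\rho\sqrt m$, (\ref{start}) and (\ref{q1}) yield
$$\frac\delta4\le4q(\sqrt mH)+4m\,\E\,\trN W^2+\E\,\rkN(R)\le C\eta .$$
Thus $\E q(Y'/L)\ge\eta\ge c_1\delta$ for a universal $c_1>0$.

Let $X'=X+Y'$, with $Y'$ independent of $X$, and assume that $\varepsilon(L)\le c_1\delta/16$. Since $\E q(X/L)=\varepsilon(L)$, (\ref{q1}) gives
$$\E q(X'/L)-\varepsilon(L)\ge\frac{c_1\delta}4-2\varepsilon(L)\ge\frac{c_1\delta}8 .$$
Up to an additive constant, $\phi(\cdot/L)$ is a difference of two elements of $\mathcal F$. Hence $\E d(\hat\mu_{X'},\bar\mu)\ge c_1\delta/16$. Since $d\le1$, the set $S=\{M:d(\hat\mu_M,\bar\mu)>c_1\delta/32\}$ satisfies $\P(X'\in S)\ge c_1\delta/32$.

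The matrix $X'$ is obtained from $X$ by shifting the underlying Gaussian vector by $ma$ and multiplying the jump intensity by $1+mh$. The relative entropy of its law with respect to that of $X$ is therefore at most $\cost(ma,mh)$. This is at most $m^2\cost(a,h)$, because $\ell''$ is decreasing. The entropy inequality now gives
$$\P(X'\in S)\,\ln\frac1{\P(X\in S)}\le m^2\big(1+\I(\delta)\big)+\ln2 .$$
Since $m\le5L^2/\delta^2$, part (iii) follows. \eop

\pf{Proof of Corollary \ref{speed}} By (\ref{dW}) and tightness, the statements for $d$ and for $d_W$ are equivalent. The conditions on $\I_N$ are sufficient by Theorem \ref{main}(ii). They are necessary by Theorem \ref{main}(iii), since for each $\delta$ one value of $L$ serves for all $N$. \eop

\pf{Proof of Theorem \ref{stable}} Given a projection $P$, let $n_t(u)=N^{-1}\#\{k:s_k(PuP)>t\}$. Since $\nu(s_k(PuP)>t)=t^{-\alpha}m_k(P)$, we have
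$$\int\psi(\lambda n_t)\,d\nu=t^{-\alpha}\Lambda_P(\lambda).$$

For part (i), let $\cost(0,h)\le s$ and $0<t\le1$. Use (\ref{young}) with $y=\lambda t^{\alpha/2}n_t$, together with $\psi(t^{\alpha/2}x)\le t^\alpha\psi(x)$ for $x\ge0$. This gives
$$\int n_t\,h\,d\nu\le t^{-\alpha/2}\,\frac{s+\Lambda_P(\lambda)}\lambda .$$
Subadditivity of $\Delta$ yields
\begin{equation}\label{first}
\E\Delta(Y_{0,h})\le2\trN(\Id-P)+\int\Delta(PuP)\,h\,d\nu .
\end{equation}
Since $\Delta(PuP)=\int_0^1n_t(u)\,dt$, the left inequality of (i) follows.

For the right inequality, take $P=P_0$ from (\ref{key}). Since $n_1(u)\le\trN\chi(PuP)^2$,
$$\trN(\Id-P)+\int n_1h\,d\nu\le C\omega(s)$$
for every admissible $h$ of cost at most $s$. If $n_1=0$ $\nu$-almost everywhere, then $\Lambda_P=0$ and we let $\lambda\to\infty$. Otherwise choose $\lambda$ so that $h=e^{\lambda n_1}-1$ satisfies $\int\ell(h)\,d\nu=s$. The last bound holds for each $h\mathbf 1_{K_n}$, and hence for $h$. By the equality case of (\ref{young}), $\int n_1h\,d\nu=(s+\Lambda_P(\lambda))/\lambda$. This proves (i).

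For part (ii), the condition says that $m_{\lceil\eta N\rceil}(\Id)\to0$ for every $\eta$. Suppose that it fails. Then, for some $\eta\in(0,1)$ and $\gamma\in(0,1]$, the set $S=\{u:s_{\lceil\eta N\rceil}(u)>1\}$ has $\nu_N(S)\ge2\gamma$ along a subsequence. Choose an admissible $h\le\mathbf 1_S$ with $\int h\,d\nu_N=\gamma$. Its cost is at most $1/2$. With probability $\gamma e^{-\gamma}$, the process $\Pi_h$ has exactly one point, and then $\Delta(Y_{0,h})\ge\eta$. Thus $\I_N(\eta\gamma e^{-\gamma})\le1/2$ along the subsequence, and Corollary \ref{speed}(i) excludes convergence.

Suppose now that the condition holds. Fix $L\ge1$, and let $P$ be given by (\ref{single}) for $X_N/L$. Then $\trN(\Id-P)\le C\varepsilon_N(L)$ and
$$\int n_1\,d\nu_N=L^\alpha\int n_L\,d\nu_N\le2L^\alpha\int q(PuP/L)\,d\nu_N\le CL^\alpha .$$
We have $\psi(\lambda n_1)\le\psi(\lambda)n_1^2$ and $n_1^2\le\eta n_1+\mathbf 1_{n_1\ge\eta}$. Since $s_k(PuP)\le s_k(u)$, it follows that
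$$\Lambda_P(\lambda)\le\psi(\lambda)\big(C\eta L^\alpha+m_{\lceil\eta N\rceil}(\Id)\big).$$
As $\eta$ is arbitrary, $\Lambda_P(\lambda)\to0$ for each fixed $\lambda$ and $L$. By (i),
$$\limsup_N\omega_N(s)\le\frac C{2-\alpha}\Big(\sup_N\varepsilon_N(L)+\frac s\lambda\Big).$$
Letting $L,\lambda\to\infty$ gives $\omega_N(s)\to0$ for every $s$. Hence $\I_N(\delta)\to\infty$ for every $\delta$, and Corollary \ref{speed}(i) applies. \eop

\pf{Proof of Corollary \ref{rank}} Let $P$ be given by (\ref{single}) for $X/L$, and let $\lambda=N/(rL^2)$. If $u$ has rank at most $r$, then $\lambda\Delta(PuP)\le1$. By the Cauchy--Schwarz inequality,
$$\psi(\lambda\Delta(PuP))\le\lambda^2\Delta(PuP)^2\le\lambda^2\frac rN\trN\chi(PuP)^2\le2\lambda\,q(PuP/L).$$
Inequality (\ref{first}) does not use stability. Combined with (\ref{young}) and (\ref{single}), it gives
$$\E\Delta(Y_{0,h})\le C\varepsilon(L)+\frac{\cost(0,h)}\lambda .$$
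If $C\varepsilon(L)\le\delta/2$, every $h$ with $\E\Delta(Y_{0,h})\ge\delta$ therefore has cost at least $\lambda\delta/2$. The last assertion follows from Corollary \ref{speed}(ii). \eop

\end{document}
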